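# A SHORT PROOF OF THE HOMEOMORPHISM THEOREM FOR GENERAL INTERIOR-POINT MAPS IN SEMIDEFINITE COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Zanjácomo (2000) gave conditions under which a general interior-point map of a monotone nonlinear semidefinite complementarity problem restricts to a homeomorphism, and hence defines weighted central paths. We give a short proof of their theorem, with the same assumptions and conclusions. The original proof treats affine problems first, transfers the result to nonlinear ones, and depends on the theory of Monteiro and Pang (1998). Ours needs none of these. Its main step derives local injectivity of the nonlinear map directly from the mean value theorem. The only results quoted are invariance of domain and the inverse function theorem for differentiable maps. The second is unnecessary when the central-path map is continuously differentiable.

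## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, and $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for its positive semidefinite and positive definite cones. For $\mu\ge0$, put $\mathcal C(\mu)\equiv\{(X,Y)\in\mathcal S^n_+\times\mathcal S^n_+:XY=\mu I\}$. A continuous map $F:\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^m\to\mathcal S^n\times\mathbb R^m$ defines the complementarity problem

$$F(X,Y,z)=0,\qquad (X,Y)\in\mathcal C(0).\tag{1}$$

Interior-point methods express the second condition as an equation $\Phi(X,Y)=0$, where $\Phi:\mathcal D\to\mathcal S^n$ is a central-path map such as $(XY+YX)/2$ or $X^{1/2}YX^{1/2}$. Weighted paths are then inverse images of curves under the interior-point map

$$H(X,Y,z)\equiv\big(\Phi(X,Y),\,F(X,Y,z)\big),\qquad (X,Y,z)\in\mathcal D\times\mathbb R^m.\tag{2}$$

Let $\mathcal V\subseteq\mathcal S^n$ be a set of weights, and let $\mathcal F_{++}\equiv F(\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m)$. Under the monotonicity and regularity assumptions recalled in §2.2, Theorem 1 of Monteiro and Zanjácomo (2000) shows that the system $H(X,Y,z)=(A,B)$ has the following properties:

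(P1) it is solvable for all $(A,B)\in\operatorname{cl}\mathcal V\times\mathcal F_{++}$;

(P2) on $\mathcal V\times\mathcal F_{++}$, the solution is unique and depends continuously on $(A,B)$;

(P3) as $(A,B)$ ranges over a compact subset of $\operatorname{cl}\mathcal V\times\mathcal F_{++}$, the solutions form a compact set.

The purpose of this paper is to prove that theorem more simply.

The main obstacle is that the nondegeneracy assumption on $\Phi$ concerns its derivative, whereas $F$, and hence $H$, need not be differentiable. Monteiro and Zanjácomo therefore prove the theorem first for affine $F$. They then fit an affine monotone map to two given points, deduce a global property of the level sets of $\Phi$, and repeat the topological argument for nonlinear $F$. Along the way they use Lemmas 3 and 11, Corollary 3, and the proof of Lemma 5 of Monteiro and Pang (1998). These include a homeomorphism result for a second interior-point map, defined on nonsymmetric matrices, and the existence and uniqueness of the central path for nonlinear $F$.

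We observe that a local property of the level sets suffices, and that it follows from the mean value theorem once a level set of $\Phi$ is parametrized by $X-Y$ (Lemma 2). This removes the affine case and the transfer argument, so the topological argument is made only once. We also replace the second interior-point map by $(X+Y,F)$, whose injectivity is immediate. No result about complementarity problems is assumed. In particular, the existence of the central path is not an input.

Several ingredients come from earlier work. The use of proper local homeomorphisms follows Monteiro and Pang (1996, 1998). The estimate (3) below, and the idea of counting solutions over a central weight, are taken from Lemma 2 and Theorem 3 of Monteiro and Zanjácomo (2000). The counting argument itself is classical; see Chapter 3 of Ambrosetti and Prodi (1993). The coordinates $X\pm Y$ for monotone sets are due to Minty (1962). Our use of them in Lemma 2 parallels the familiar fact that a spacelike graph over a convex set has spacelike chords.

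Among related results, Kojima, Mizuno and Noma (1990) proved a homeomorphism theorem for the nonnegative orthant, and Shida, Shindoh and Kojima (1997) studied centers through maximal monotone sets. Yoshise (2006) carried the approach of Monteiro and Pang to symmetric cones. For linear problems, Chua (2006) introduced another notion of weighted center, and Chi, Gowda and Tao (2019) obtained existence results by degree theory. Mohammad-Nezhad, Sampourmahani and Terlaky (2026) obtain their weighted paths by quoting a theorem of the present type. For general $\Phi$ and nonlinear $F$, we know of no earlier proof other than the original one.

Section 2 states the two quoted results, the assumptions and the theorem. Section 3 contains the proof. Section 4 shortens it further when $\Phi$ is continuously differentiable.

Throughout, $P\bullet Q\equiv\operatorname{tr}(P^TQ)$, and $\|\cdot\|$ is the associated Frobenius norm. We write $P\succeq Q$ when $P-Q\in\mathcal S^n_+$, and $\operatorname{cl}E$ for the closure of $E$. We put $\Omega\equiv\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$, so that $\mathcal F_{++}=F(\Omega)$. When two triples $(X_0,Y_0,z_0)$ and $(X_1,Y_1,z_1)$ are being compared, $\Delta X\equiv X_1-X_0$ and $\Delta Y\equiv Y_1-Y_0$.

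## 2. Assumptions and main result

We first record two general facts about maps of Euclidean space, and then turn to the hypotheses and the statement of the theorem.

### 2.1. Two facts on local homeomorphisms

In both propositions, $O\subseteq\mathbb R^d$ is open and $g:O\to\mathbb R^d$.

**Proposition 1** (invariance of domain; Brouwer 1912). *If $g$ is continuous and injective, then $g(O)$ is open and $g$ is a homeomorphism of $O$ onto $g(O)$.*

**Proposition 2** (inverse function theorem). *If $g$ is differentiable and $g'(u)$ is nonsingular for all $u\in O$, then each point of $O$ has an open neighborhood that $g$ maps bijectively onto an open ball, with a differentiable inverse.*

For continuously differentiable $g$, Proposition 2 is the textbook theorem. For the version stated here, see Rădulescu and Rădulescu (1989) or Saint Raymond (2002). The original proof also relies on both propositions; the second is implicit in Lemma 4 of Monteiro and Zanjácomo (2000).

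### 2.2. The assumptions

The following hypotheses are those of Monteiro and Zanjácomo (2000).

**Assumption 1.** The map $F:\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^m\to\mathcal S^n\times\mathbb R^m$ is continuous and has these properties:

(a) (*equilevel monotonicity*) if $F(X_0,Y_0,z_0)=F(X_1,Y_1,z_1)$, then $\Delta X\bullet\Delta Y\ge0$;

(b) (*$z$-injectivity on $\Omega$*) $F(X,Y,\cdot)$ is injective whenever $X,Y\in\mathcal S^n_{++}$;

(c) (*$z$-boundedness*) if the sequences $\{(X_k,Y_k)\}$ and $\{F(X_k,Y_k,z_k)\}$ are bounded, so is $\{z_k\}$.

**Assumption 2.** The pair $(\Phi,\mathcal V)$ has these properties:

(a) $\Phi:\mathcal D\to\mathcal S^n$ is continuous, where $\mathcal C(0)\cup(\mathcal S^n_{++}\times\mathcal S^n_{++})\subseteq\mathcal D\subseteq\mathcal S^n_+\times\mathcal S^n_+$. The set $\mathcal V\subseteq\mathcal S^n$ is open and connected, and contains $\nu I$ for some $\nu>0$.

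(b) There is a continuous, strictly increasing $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ such that, for $(X,Y)\in\mathcal D$ and $\mu>0$, the equations $XY=\mu I$ and $\Phi(X,Y)=\varphi(\mu)I$ are equivalent.

(c) Along any sequence in $\mathcal D$ on which $\Phi$ is bounded, $X\bullet Y$ is bounded.

(d) The set $\mathcal U\equiv\Phi^{-1}(\mathcal V)$ lies in $\mathcal S^n_{++}\times\mathcal S^n_{++}$, and $\Phi^{-1}(\operatorname{cl}\mathcal V)$ is closed in $\mathcal S^n\times\mathcal S^n$.

(e) $\Phi$ is differentiable on $\mathcal S^n_{++}\times\mathcal S^n_{++}$. If $(X,Y)\in\mathcal U$ and $P,Q\in\mathcal S^n$ satisfy $P\bullet Q\ge0$ and $\Phi'(X,Y)(P,Q)=0$, then $P=Q=0$.

By (a) and (d), the set $\mathcal U$ is open in $\mathcal S^n\times\mathcal S^n$.

### 2.3. The theorem and the weighted paths

**Theorem 1** (Monteiro and Zanjácomo 2000). *Under Assumptions 1 and 2, the map $H$ in (2) has the following properties:*

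(a) *$H$ is proper with respect to $\operatorname{cl}\mathcal V\times\mathcal F_{++}$; that is, $H^{-1}(K)$ is compact for every compact $K\subseteq\operatorname{cl}\mathcal V\times\mathcal F_{++}$;*

(b) *$H$ restricts to a homeomorphism of $\mathcal U\times\mathbb R^m$ onto $\mathcal V\times\mathcal F_{++}$;*

(c) *$H(\mathcal D\times\mathbb R^m)\supseteq H(\operatorname{cl}\mathcal U\times\mathbb R^m)\supseteq\operatorname{cl}\mathcal V\times\mathcal F_{++}$.*

Properties (P1), (P2) and (P3) follow from (c), (b) and (a), respectively. As in the original paper, one obtains weighted paths leading to solutions of (1).

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\Phi^{-1}(0)=\mathcal C(0)$ and $0\in\mathcal F_{++}$. Let $v:[0,1]\to\operatorname{cl}\mathcal V\times\mathcal F_{++}$ be continuous, with $v(0)=0$ and $v(t)\in\mathcal V\times\mathcal F_{++}$ for $t>0$. Then $H(w)=v(t)$ has a unique solution $w(t)$ for each $t\in(0,1]$. The curve $w(\cdot)$ is continuous and bounded, and its accumulation points as $t\downarrow0$ solve (1).*

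**Proof.** Existence, uniqueness and continuity follow from Theorem 1(b). By Theorem 1(a), the curve lies in the compact set $H^{-1}(v([0,1]))$. Its accumulation points as $t\downarrow0$ therefore lie in the domain of $H$ and satisfy $H(w)=0$. □

## 3. Proof of the main result

Assumptions 1 and 2 are in force throughout this section. Three independent lemmas show that $H$ is proper, that it is locally injective, and that it takes some value exactly once. Connectedness then gives the theorem.

**Lemma 1.** *Let $w_k=(X_k,Y_k,z_k)\in\mathcal D\times\mathbb R^m$. Suppose that the points $H(w_k)$ lie in $\operatorname{cl}\mathcal V\times\mathcal F_{++}$ and converge to a point $(A,B)$ of that set. Then a subsequence of $\{w_k\}$ converges to a point of $H^{-1}(A,B)$.*

**Proof.** The map $M(X,Y,z)\equiv(X+Y,F(X,Y,z))$ is injective on $\Omega$. Indeed, two points with the same image have $\Delta Y=-\Delta X$, so Assumption 1(a) gives $-\|\Delta X\|^2\ge0$. Thus $\Delta X=\Delta Y=0$, and the points coincide by Assumption 1(b). By Proposition 1, $M$ is a homeomorphism of $\Omega$ onto an open set.

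Write $B=F(\bar X,\bar Y,\bar z)$ with $(\bar X,\bar Y,\bar z)\in\Omega$. Since $F(w_k)\to B$, the points

$$(\bar X_k,\bar Y_k,\bar z_k)\equiv M^{-1}\big(\bar X+\bar Y,\,F(w_k)\big)\in\Omega$$

are defined for large $k$ and converge to $(\bar X,\bar Y,\bar z)$. Hence there is $\eta>0$ such that $\bar X_k,\bar Y_k\succeq\eta I$ for large $k$. As $F(\bar X_k,\bar Y_k,\bar z_k)=F(w_k)$, Assumption 1(a) gives $(X_k-\bar X_k)\bullet(Y_k-\bar Y_k)\ge0$. Together with $X_k,Y_k\succeq0$, this yields

$$\eta\operatorname{tr}(X_k+Y_k)\ \le\ X_k\bullet\bar Y_k+\bar X_k\bullet Y_k\ \le\ X_k\bullet Y_k+\bar X_k\bullet\bar Y_k.\tag{3}$$

The right-hand side is bounded, by Assumption 2(c). So the positive semidefinite sequences $\{X_k\}$ and $\{Y_k\}$ are bounded, and $\{z_k\}$ is bounded by Assumption 1(c). Take a convergent subsequence of $\{w_k\}$. Its limit $w$ lies in $\Phi^{-1}(\operatorname{cl}\mathcal V)\times\mathbb R^m\subseteq\mathcal D\times\mathbb R^m$ by Assumption 2(d), and $H(w)=(A,B)$ by continuity. □

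The next lemma takes the place of the reduction to affine maps.

**Lemma 2.** *Each point of $\mathcal U$ has an open neighborhood $\mathcal N\subseteq\mathcal U$ such that $H$ is injective on $\mathcal N\times\mathbb R^m$.*

**Proof.** Define $G:\mathcal U\to\mathcal S^n\times\mathcal S^n$ by $G(X,Y)\equiv(\Phi(X,Y),X-Y)$. If $G'(X,Y)(P,Q)=0$, then $P=Q$, so $P\bullet Q\ge0$, and Assumption 2(e) gives $P=Q=0$. By Proposition 2, the given point has an open neighborhood $\mathcal N\subseteq\mathcal U$ that $G$ maps bijectively onto a ball, with a differentiable inverse.

Suppose that $(X_0,Y_0,z_0)$ and $(X_1,Y_1,z_1)$ in $\mathcal N\times\mathbb R^m$ have the same image under $H$. Join $(X_0,Y_0)$ to $(X_1,Y_1)$ by the differentiable curve in $\mathcal N$ defined by

$$G(X(t),Y(t))=(1-t)\,G(X_0,Y_0)+t\,G(X_1,Y_1),\qquad 0\le t\le1.$$

Since $\Phi(X_0,Y_0)=\Phi(X_1,Y_1)$, differentiation gives

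$$\Phi'(X(t),Y(t))\big(\dot X(t),\dot Y(t)\big)=0,\qquad \dot X(t)-\dot Y(t)=\Delta X-\Delta Y.\tag{4}$$

Apply the mean value theorem to $t\mapsto(X(t)+Y(t))\bullet(\Delta X+\Delta Y)$, and then the Cauchy–Schwarz inequality. This gives $\tau\in(0,1)$ such that $P\equiv\dot X(\tau)$ and $Q\equiv\dot Y(\tau)$ satisfy $\|P+Q\|\ge\|\Delta X+\Delta Y\|$. By (4) and Assumption 1(a),

$$4\,P\bullet Q=\|P+Q\|^2-\|P-Q\|^2\ \ge\ \|\Delta X+\Delta Y\|^2-\|\Delta X-\Delta Y\|^2=4\,\Delta X\bullet\Delta Y\ \ge\ 0.$$

The first equation in (4) and Assumption 2(e) now force $P=Q=0$, and the second equation gives $\Delta X-\Delta Y=0$. Hence $G(X_0,Y_0)=G(X_1,Y_1)$, so $(X_0,Y_0)=(X_1,Y_1)$. Finally, $z_0=z_1$ by Assumption 1(b). □

The last lemma rests on the standard fact that $X\mapsto-X^{-1}$ is strictly monotone on $\mathcal S^n_{++}$, which we verify in the proof.

**Lemma 3.** *Some point of $\mathcal V\times\mathcal F_{++}$ has exactly one preimage under $H$.*

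**Proof.** Since $\Phi(kI,I)=\varphi(k)I$ and $(kI)\bullet I\to\infty$, Assumption 2(c) shows that $\varphi$ is unbounded. By Assumption 2(a) and the intermediate value theorem, there is $\mu>0$ with $\varphi(\mu)I\in\mathcal V$. Thus $H(\mu I,I,0)\in\mathcal V\times\mathcal F_{++}$.

Let $(X_i,Y_i,z_i)$, $i=0,1$, be preimages of this point. By Assumption 2(b) and (d), $X_i\in\mathcal S^n_{++}$ and $Y_i=\mu X_i^{-1}$. Hence $\Delta Y=-\mu X_1^{-1}\Delta X\,X_0^{-1}$, and Assumption 1(a) gives

$$0\le\Delta X\bullet\Delta Y=-\mu\,\big\|X_1^{-1/2}\Delta X\,X_0^{-1/2}\big\|^2.$$

So $\Delta X=\Delta Y=0$, and $z_0=z_1$ by Assumption 1(b). □

**Proof of Theorem 1.** (a) Any sequence in $H^{-1}(K)$ has a subsequence whose images converge in $K$. By Lemma 1, a further subsequence converges in $H^{-1}(K)$.

(b) The set $\mathcal W\equiv\mathcal V\times\mathcal F_{++}$ is connected, because $\mathcal V$ is connected and $\mathcal F_{++}$ is a continuous image of the convex set $\Omega$. By Assumption 2(d), $H^{-1}(\mathcal W)=\mathcal U\times\mathbb R^m$. On this set $H$ is an open map, by Lemma 2 and Proposition 1. For $j=1,2$, let $\mathcal W_j$ consist of the points of $\mathcal W$ with at least $j$ preimages.

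Each $\mathcal W_j$ is open. Indeed, given $j$ distinct preimages of $v\in\mathcal W_j$, choose disjoint open neighborhoods of them in $\mathcal U\times\mathbb R^m$. The intersection of their images is a neighborhood of $v$ contained in $\mathcal W_j$.

Each $\mathcal W_j$ is also closed in $\mathcal W$. Let $v_k\in\mathcal W_j$ converge to $v\in\mathcal W$, and choose $j$ distinct preimages of every $v_k$. By Lemma 1, after passing to a subsequence, each of the $j$ resulting sequences converges to a preimage of $v$. When $j=2$ the two limits differ, since $H$ is injective near each preimage of $v$ by Lemma 2. Thus $v\in\mathcal W_j$.

By Lemma 3, $\mathcal W_1\neq\emptyset$ and $\mathcal W_2\ne\mathcal W$. Connectedness gives $\mathcal W_1=\mathcal W$ and $\mathcal W_2=\emptyset$. So $H:\mathcal U\times\mathbb R^m\to\mathcal W$ is a continuous open bijection, that is, a homeomorphism.

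(c) Assumption 2(d) gives $\operatorname{cl}\mathcal U\subseteq\Phi^{-1}(\operatorname{cl}\mathcal V)\subseteq\mathcal D$, and hence the first inclusion. For the second, let $(A,B)\in\operatorname{cl}\mathcal V\times\mathcal F_{++}$, and choose $A_k\in\mathcal V$ with $A_k\to A$. By (b), $(A_k,B)=H(w_k)$ for some $w_k\in\mathcal U\times\mathbb R^m$. By Lemma 1, a subsequence of $\{w_k\}$ converges to a preimage of $(A,B)$, which lies in $\operatorname{cl}\mathcal U\times\mathbb R^m$. □

## 4. Continuously differentiable central-path maps

Proposition 2 was used only in Lemma 2, and only because Assumption 2(e) does not require $\Phi'$ to be continuous. The six central-path maps in Examples 1–6 of Monteiro and Zanjácomo (2000) are all smooth on $\mathcal S^n_{++}\times\mathcal S^n_{++}$. For such maps a standard normalization argument can be used instead.

**Proof of Lemma 2 when $\Phi'$ is continuous on $\mathcal U$.** Suppose that the lemma fails at $p\in\mathcal U$. Then there are distinct points $(p_k,z_k)$ and $(q_k,z_k')$ of $\mathcal U\times\mathbb R^m$ with the same image under $H$ and with $p_k,q_k\to p$. By Assumption 1(b), $p_k\ne q_k$. Let $(P,Q)$ be an accumulation point of the unit vectors $(p_k-q_k)/\|p_k-q_k\|$. Assumption 1(a) gives $P\bullet Q\ge0$. Continuity of $\Phi'$ gives

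$$0=\Phi(p_k)-\Phi(q_k)=\Phi'(p)(p_k-q_k)+o(\|p_k-q_k\|),$$

so $\Phi'(p)(P,Q)=0$. Since $(P,Q)\neq0$, this contradicts Assumption 2(e). □

In this case, invariance of domain is the only result quoted in the proof of Theorem 1.

## References

Ambrosetti, A., G. Prodi. 1993. *A Primer of Nonlinear Analysis*. Cambridge University Press, Cambridge.

Brouwer, L. E. J. 1912. Beweis der Invarianz des $n$-dimensionalen Gebiets. *Math. Ann.* **71** 305–313.

Chi, X., M. S. Gowda, J. Tao. 2019. The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. *J. Global Optim.* **73** 153–169.

Chua, C. B. 2006. A new notion of weighted centers for semidefinite programming. *SIAM J. Optim.* **16** 1092–1109.

Kojima, M., S. Mizuno, T. Noma. 1990. Limiting behavior of trajectories generated by a continuation method for monotone complementarity problems. *Math. Oper. Res.* **15** 662–675.

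Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Mohammad-Nezhad, A., P. Sampourmahani, T. Terlaky. 2026. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

Monteiro, R. D. C., J.-S. Pang. 1996. Properties of an interior-point mapping for mixed complementarity problems. *Math. Oper. Res.* **21** 629–654.

Monteiro, R. D. C., J.-S. Pang. 1998. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.* **23** 39–60.

Monteiro, R. D. C., P. R. Zanjácomo. 2000. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Math. Oper. Res.* **25** 381–399.

Rădulescu, S., M. Rădulescu. 1989. Local inversion theorems without assuming continuous differentiability. *J. Math. Anal. Appl.* **138** 581–590.

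Saint Raymond, J. 2002. Local inversion for differentiable functions and the Darboux property. *Mathematika* **49** 141–158.

Shida, M., S. Shindoh, M. Kojima. 1997. Centers of monotone generalized complementarity problems. *Math. Oper. Res.* **22** 969–976.

Yoshise, A. 2006. Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.* **17** 1129–1153.
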